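# Stretched-Exponential Trapping in Bayesian Optimisation with an Uncertainty-Weighted Movement Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Movement penalties are used to conserve energy in robotic source seeking. The GP-DUCB strategy of Miller et al. (2026) penalises the exploration bonus, and is claimed to satisfy a regret bound linear in the penalty weight $\rho$. This paper disproves that claim. For a Matérn prior of smoothness $\nu>\max\{d,2\}$ in dimension $d$, and large constant $\rho$, regret stays linear for $\exp(c(\rho/\log^2\rho)^{\nu/(\nu+1)})$ measurements with probability bounded away from zero. Over all kernels meeting the standard derivative condition, the exact parameter range in which a larger exploration weight repairs the guarantee is determined, as is the worst-case delay exponent outside that range.

## 1. Introduction

An Unmanned Aerial Vehicle (UAV) searching for a radioactive source spends its battery on both measuring and travelling. A useful guidance strategy must limit travel, yet still be willing to leave a weak source and cross a low-count region to reach a stronger one. This paper quantifies the conflict between these requirements for a recently proposed strategy.

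Bayesian Optimisation (BO) models the unknown field as a Gaussian Process (GP). For the GP Upper Confidence Bound (GP-UCB) rule, Srinivas et al. (2012) bound the regret after $T$ measurements by a multiple of $\sqrt{T\beta_T\gamma_T}$, where $\beta_T$ is the exploration weight and $\gamma_T$ is the maximum information gain. For smooth Matérn priors, Iwazaki (2025) and Takeno and Iwazaki (2026) improve this to $\sqrt T$ up to logarithms.

Several variants account for travel. Marchant and Ramos (2012) subtract a distance term from the acquisition function. Guarantees have been obtained through mirror descent (Ramesh et al., 2022), tours through batches (Chen and Al Kontar, 2024) and persistent targets (Choi et al., 2026). The GP Distance Upper Confidence Bound (GP-DUCB) rule of Miller et al. (2026) is simpler: it multiplies the exploration bonus by $1-2\rho\|x-x_{t-1}\|^2$. Their Theorem 1 states that this enlarges the GP-UCB bound only by a factor linear in $\rho$.

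Existing negative results do not settle this statement. Chen and Al Kontar (2024) argue informally that penalised rules can overlook a distant optimum. Dorn et al. (2026) give a minimax lower bound with a charge per switch, but it is polynomial in that charge. Takeno et al. (2025) obtain linear regret for GP-UCB with a constant exploration weight, and Takeno and Iwazaki (2026) use a two-point example to show that Thompson sampling has regret polynomial in the inverse failure probability. However, the exploration weight of GP-DUCB diverges, and on a Matérn field the UAV could cover any distance in short steps that are barely penalised. A lower bound must explain why it does not.

This paper proves two results for constant $\rho$, in the Bayesian model with Gaussian noise whose variance is known and bounded above and below.

1. **Matérn priors.** Let $\nu>\max\{d,2\}$. With probability tending to one as $\rho\to\infty$, GP-DUCB crosses no valley lying a fixed depth below its starting value during its first $\exp(c(\rho/\log^2\rho)^{\nu/(\nu+1)})$ measurements. The claimed linear factor must therefore be at least stretched-exponential. For the planar Matérn 5/2 kernel used by Miller et al. (2026), the lower bound is $\exp(\rho^{5/7-o(1)})$.
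2. **General kernels.** Let the region have diameter $D$, and multiply the exploration weight by $\lambda\ge1$. A bound of the GP-UCB form holds for all kernels meeting the derivative condition if and only if $\sqrt\lambda(1-2\rho D^2)\ge1$. Below this threshold, the worst-case delay is a power of the inverse failure probability, whose exponent is found exactly. When $2\rho D^2>1$, the UAV can be trapped forever.

Section 2 recalls the GP facts required, and Section 3 states the strategy and the claim under study. Section 4 bounds the posterior along arbitrary trajectories. The Matérn lower bound is proved in Section 5 and the threshold in Section 6. Section 7 concludes.

## 2. Background

### 2.1 Gaussian Process Regression

Let $\Omega\subset[0,r]^d$ be compact and convex, with Euclidean diameter $D>0$, and let $\phi\sim\mathcal{GP}(0,k)$. Call $k$ *admissible* if $k(x,x)\le1$, the sample paths are continuously differentiable, and there are constants $a,b$ with

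$$\Pr\Big\{\sup_{x\in\Omega}|\partial_j\phi(x)|>L\Big\}\le ae^{-(L/b)^2}\quad\text{for all }L>0,\ 1\le j\le d.\tag{1}$$

Enlarging the constants preserves (1), so we take $a\ge1$ and $dbr\ge1$.

A measurement at $x_t$ returns $\phi(x_t)+v(x_t)^{1/2}\epsilon_t$. The $\epsilon_t$ are standard normal and independent of each other and of $\phi$. The function $v:\Omega\to[v_-,v_+]\subset(0,\infty)$ is known, and may be constant.

Let $\mathcal F_t$ be generated by the first $t$ measurements. Each position $x_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_t$, the field is Gaussian with mean $\mu_t$ and variance

$$\sigma_t^2(x)=\min_{c\in\mathbb R^t}\Big\{\Big\|k(x,\cdot)-\sum_{i\le t}c_ik(x_i,\cdot)\Big\|_k^2+\sum_{i\le t}c_i^2v(x_i)\Big\},\tag{2}$$

where $\|\cdot\|_k$ is the norm of the Reproducing Kernel Hilbert Space (RKHS).

Write $s_t\doteq\sigma_{t-1}(x_t)\le1$. The maximum information gain $\gamma_T$ is the supremum of $\frac12\sum_{t\le T}\log(1+s_t^2/v(x_t))$ over all sequences of positions. Concavity of the logarithm gives

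$$4\sum_{t\le T}s_t^2\le C_1\gamma_T,\qquad C_1\doteq8/\log(1+1/v_+).\tag{3}$$

### 2.2 Matérn Fields

The unit-variance Matérn kernel with smoothness $\nu$ and length scale $l$ has spectral density $S(\omega)\propto(2\nu/l^2+\|\omega\|^2)^{-\nu-d/2}$ (Rasmussen and Williams, 2006). Four standard facts are used.

- The kernel is admissible for $\nu>2$ (Srinivas et al., 2012).
- Its RKHS on $\mathbb R^d$ is a Sobolev space with translation-invariant norm, and contains $C_c^\infty(\mathbb R^d)$.
- Every uniform neighbourhood on $\Omega$ of an RKHS element has positive prior probability (van der Vaart and van Zanten, 2008).
- The field is ergodic under any non-zero translation, since it is stationary and Gaussian with covariance tending to zero.

## 3. Problem Formulation

For $\delta\in(0,1)$, the exploration weight of Miller et al. (2026) is

$$\beta_t^\circ\doteq2\log\frac{2\pi^2t^2}{3\delta}+2d\log\Big(t^2dbr\sqrt{\log(4da/\delta)}\Big)=\beta_1^\circ+(4d+4)\log t.$$

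Note that $\beta_1^\circ>1$. To test whether more exploration helps, we use $\beta_t\doteq\lambda\beta_t^\circ$ for a fixed $\lambda\ge1$. The original strategy has $\lambda=1$.

Let $U_t\doteq\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$. Starting from $x_0\in\Omega$, GP-DUCB with constant weight $\rho>0$ selects

$$x_t\in\operatorname*{argmax}_{x\in\Omega}\alpha_t(x),\qquad\alpha_t(x)\doteq U_t(x)-2\rho\beta_t^{1/2}\sigma_{t-1}(x)\|x-x_{t-1}\|^2.\tag{4}$$

Ties are broken by any measurable function of the past. Denote the step length, the bonus and the selected confidence bound by

$$m_t\doteq\|x_t-x_{t-1}\|,\qquad w_t\doteq\beta_t^{1/2}s_t,\qquad A_t\doteq U_t(x_t).$$

With $\phi^*\doteq\max_\Omega\phi$, the regret including the switching cost is

$$R_T\doteq\sum_{t\le T}r_t,\qquad r_t\doteq\phi^*-\phi(x_t)+2\rho w_tm_t^2.$$

All lower bounds below remain true if the switching cost is omitted from $r_t$.

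For constant $\rho$ and $\lambda=1$, Theorem 1 of Miller et al. (2026) implies that every admissible kernel satisfies

$$\Pr\Big\{R_T\le F\sqrt{C_1T\beta_T\gamma_T}+\frac{\pi^2}6\ \ \forall T\ge1\Big\}\ge1-\delta\tag{5}$$

with $F=1+\rho r^2d$. Their proof compares $x_t$ with a grid point $y$ near the maximiser. On the usual confidence event, this comparison gives

$$r_t\le2w_t+2\rho\beta_t^{1/2}\sigma_{t-1}(y)\|y-x_{t-1}\|^2+t^{-2}.$$

The published inequality has $\sigma_{t-1}(x_t)$ in place of $\sigma_{t-1}(y)$. Information gain controls the former, but the latter can stay large while the UAV remains elsewhere. The question addressed here is which values of $F$, if any, make (5) true.

## 4. Posterior Bounds for Heteroscedastic Gaussian Processes

The bounds in this section hold for every sampling strategy. Lemma 1 collects standard estimates. Part (c) quantifies the no-empty-ball property of Vazquez and Bect (2010). Let $\Lambda\doteq\sup_\Omega\|\nabla\phi\|$ and $L_0\doteq\max\{1,(\mathbb E\Lambda^2)^{1/2}\}$, which is finite by (1).

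**Lemma 1.** *Let $k$ be admissible.*

*(a) If $x$ is $\mathcal F_{t-1}$-measurable, then*

$$\Pr\big\{|\phi(x)-\mu_{t-1}(x)|>\sqrt{\beta_t^\circ}\,\sigma_{t-1}(x)\big\}\le e^{-\beta_t^\circ/2}\le\frac{3\delta}{2\pi^2t^2}.$$

*The right-hand side sums over $t$ to $\delta/4$.*

*(b) For $L\ge L_0$, with probability at least $1-2L_0/L$, the field $\phi$ and all the functions $\mu_t,\sigma_t$ are $L$-Lipschitz.*

*(c) Every $g$ in the RKHS satisfies $g(x)^2\le\sigma_t^2(x)\big(\|g\|_k^2+\sum_{i\le t}g(x_i)^2/v(x_i)\big)$.*

*(d) Uniformly over trajectories, $\sum_{t\le T}s_t=O(T^{1-1/(d+3)})$. The same bound holds for $\gamma_T$.*

*Proof.* Part (a) is the Gaussian tail bound, applied conditionally on $\mathcal F_{t-1}$.

For (b), $|\sigma_t(x)-\sigma_t(y)|$ is at most the posterior standard deviation of $\phi(x)-\phi(y)$. This is at most its prior value, and so at most $L_0\|x-y\|$. The Lipschitz constant of $\mu_t$ is at most the martingale $\mathbb E[\Lambda\mid\mathcal F_t]$. Apply Doob's inequality to this martingale and Markov's inequality to $\Lambda$.

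For (c), take the minimiser $c$ in (2), write $g(x)=\langle g,k(x,\cdot)-\sum_ic_ik(x_i,\cdot)\rangle_k+\sum_ic_ig(x_i)$, and apply Cauchy–Schwarz.

For (d), let $u\in(0,1]$ and partition $\Omega$ into $O(u^{-d})$ cells of diameter at most $u/(2L_0)$. If $n\ge1$ earlier positions share the cell of $x_t$, giving them equal weights in (2) shows that $s_t^2\le u^2/4+v_+/n$. Hence only $O(u^{-d-2})$ times have $s_t\ge u$, and $\sum_{t\le T}s_t\le Tu+O(u^{-d-2})$. Take $u=T^{-1/(d+3)}$. For $\gamma_T$, use $\log(1+s_t^2/v(x_t))\le s_t/v_-$. ∎

Lemma 2 limits the number of uncertain measurements in a small ball. It combines the finite-rank decomposition of Vakili et al. (2021), localisation as in Janz et al. (2020), and the counting argument used for lenient regret by Cai et al. (2021).

**Lemma 2.** *Let $k$ be Matérn. There are $c_0\in(0,1]$ and $C_0>0$, depending only on $d,\nu,l,v_+$, such that for every trajectory, every $u\in(0,1]$ and every closed ball $B$ of radius $c_0u^{1/\nu}$,*

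$$\sum_{t:\ x_t\in B,\ s_t\ge u}s_t^2\le C_0\log(e/u).\tag{6}$$

*Consequently, $N(u)\doteq\#\{t:s_t\ge u\}=O(u^{-2-d/\nu}\log(e/u))$, uniformly over trajectories.*

*Proof.* By stationarity, centre $B$ at the origin. Call its radius $h$. The functions $\Phi_x(\omega)=e^{i\omega\cdot x}$ form a feature map for $k$ in $L^2(S)$, regarded as a real Hilbert space. Fix $p=\lfloor\nu\rfloor+1$ and set

$$P_x(\omega)\doteq\mathbf 1\{\|\omega\|\le1/h\}\sum_{j<p}\frac{(i\omega\cdot x)^j}{j!}.$$

All the $P_x$ lie in a subspace $V$ of dimension at most $p^d$. Since $S(\omega)=O(\|\omega\|^{-2\nu-d})$, every $x\in B$ satisfies

$$\|\Phi_x-P_x\|^2\le\int\min\{1,(h\|\omega\|)^{2p}\}S(\omega)\,d\omega\le Ch^{2\nu}.$$

Take any finite set $J$ of $n$ times counted in (6), and let $I=\sum_{t\in J}s_t^2$. Projection onto $V$ and $V^\perp$ splits the Gram matrix of these positions as $\Gamma=\Gamma'+\Gamma''$. Both parts are positive semidefinite. The first has rank at most $p^d$ and trace at most $n$, and the second has trace at most $Cnh^{2\nu}$.

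Discarding the measurements outside $J$ and raising the noise variance to $v_+$ can only increase posterior variances. Using this, and then concavity of $\log\det$,

$$\begin{aligned}I\log(1+1/v_+)&\le\sum_{t\in J}\log(1+s_t^2/v_+)\le\log\det(\mathrm{Id}+\Gamma/v_+)\\&\le p^d\log(1+n/v_+)+Cnh^{2\nu}/v_+.\end{aligned}$$

Thus $I\le C'(\log(1+n)+c_0^{2\nu}nu^2)$, with $C'$ independent of $c_0$. Choose $c_0$ so that $C'c_0^{2\nu}\le1/2$. Since $nu^2\le I$, we obtain

$$nu^2\le I\le2C'\log(1+n)\le2C'\sqrt n.$$

This gives $n\le4C'^2u^{-4}$, and then $I\le C_0\log(e/u)$. The bound on $N(u)$ follows by covering $\Omega$ with $O(u^{-d/\nu})$ such balls. ∎

## 5. Trapping under Movement Costs

The rule (4) can be viewed as a proximal step on $U_t$. As in the analysis of proximal point methods (Rockafellar, 1976), we compare each move with staying still. The inequality $\alpha_t(x_t)\ge\alpha_t(x_{t-1})$ reads

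$$2\rho w_tm_t^2\le U_t(x_t)-U_t(x_{t-1}).\tag{7}$$

Lemma 3 draws four consequences. The central one is (10), which relies on the penalty being weighted by the uncertainty. Its logarithmic term telescopes, so squared movement is paid for mainly by information gain.

Let $\xi_t\doteq\mu_t(x_t)-\mu_{t-1}(x_t)$. This is a martingale difference with conditional variance $s_t^4/(s_t^2+v(x_t))$.

**Lemma 3.** *Suppose that all $\mu_t,\sigma_t$ are $L$-Lipschitz and all $s_t>0$. Put $q=2L^2/\rho$. Under (4), for every $t\ge1$,*

$$m_t\le\frac L{\rho s_t},\tag{8}$$

$$s_{t+1}^2\le\frac{v_+}t+\sqrt{qv_+}+q,\tag{9}$$

$$\rho m_{t+1}^2\le\frac{L^2}{4\rho w_{t+1}^2}+\log\frac{s_{t+1}}{s_t}+\frac{s_t^2}{2v_-},\tag{10}$$

$$A_{t+1}\ge A_t+\xi_t-\frac{\beta_t^{1/2}s_t^3}{2v_-}.\tag{11}$$

*Proof.* Since $\beta_t\ge1$, the right-hand side of (7) is at most $2\beta_t^{1/2}Lm_t$. This gives (8). For the other bounds, let

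$$\tilde s_t\doteq\sigma_t(x_t)=s_t\big(1+s_t^2/v(x_t)\big)^{-1/2}.$$

By (8), $s_{t+1}\le\tilde s_t+L^2/(\rho s_{t+1})$. Multiplying by $s_{t+1}$ and using $2s_{t+1}\tilde s_t\le s_{t+1}^2+\tilde s_t^2$ gives $s_{t+1}^2\le\tilde s_t^2+q$. Also $\tilde s_t^2\le G(s_t^2)$, where $G(y)=yv_+/(y+v_+)$. The function $G$ is increasing, subadditive and at most $v_+$, and it satisfies

$$G(v_+/t)=v_+/(t+1),\qquad G(\sqrt{qv_+}+q)\le\sqrt{qv_+}.$$

Induction gives $\tilde s_t^2\le v_+/t+\sqrt{qv_+}$, and (9) follows.

Dividing (7) at time $t+1$ by $w_{t+1}$ gives

$$2\rho m_{t+1}^2\le\frac{Lm_{t+1}}{w_{t+1}}+1-\frac{\tilde s_t}{s_{t+1}}\le\rho m_{t+1}^2+\frac{L^2}{4\rho w_{t+1}^2}+\log\frac{s_{t+1}}{\tilde s_t}.$$

Since $\log(s_t/\tilde s_t)\le s_t^2/(2v_-)$, this proves (10).

Finally, (7) gives $A_{t+1}\ge U_{t+1}(x_t)\ge\mu_t(x_t)+\beta_t^{1/2}\tilde s_t$. Substituting $\tilde s_t\ge s_t-s_t^3/(2v_-)$ proves (11). ∎

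### 5.1 Regret Analysis

For $\Delta>0$, let $H_\Delta$ be the connected component of $x_0$ in $\{x\in\Omega:\phi(x)\ge\phi(x_0)-\Delta\}$. Any path leaving $H_\Delta$ must descend more than $\Delta$ below the starting value.

**Theorem 1 (Main Result).** *Let $k$ be Matérn with $\nu>\max\{d,2\}$. There is $c>0$, depending only on $d,\nu,l,v_-,v_+$, with the following property. Fix $\Omega$, $x_0$, $\delta$, $\lambda$ and $\Delta>0$, and let $T_\rho$ be the largest $T$ such that*

$$\beta_T\le c\,\Delta^2\Big(\frac\rho{\log^2\rho}\Big)^{\nu/(\nu+1)}.$$

*Then, under (4),*

$$\lim_{\rho\to\infty}\Pr\{x_t\in H_\Delta\ \ \forall t\le T_\rho\}=1.$$

Because $\beta_T$ is logarithmic in $T$, the horizon satisfies

$$\log T_\rho\sim\frac{c\Delta^2}{\lambda(4d+4)}\Big(\frac\rho{\log^2\rho}\Big)^{\nu/(\nu+1)}.$$

The proof first shows that $A_t$ never falls appreciably below $\phi(x_0)$. A low position can then be selected only with a large bonus. While the bonus stays large, the UAV moves so slowly that its own measurements exhaust the local uncertainty.

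*Proof.* Fix $L\ge L_0$ and work on the event of Lemma 1(b). We show that the conclusion holds there outside an event of probability $o(1)$. Letting $L\to\infty$ afterwards proves the theorem, since $c$ will not depend on $L$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\rho\to\infty$. They are deterministic and uniform in $t$, and may depend on $L$ and the fixed parameters.

*Step 1: the first measurements.* Let $t_0=\lceil\sqrt\rho\rceil+1$. Lemma 1(c) with $g=k(x_t,\cdot)$ gives $s_t\ge(1+t/v_-)^{-1/2}$. Hence Lemma 3 applies, and (8) gives $\sum_{t\le t_0}m_t=O(\rho^{-1/4})$. Therefore

$$\phi(x_t)\ge\phi(x_0)-o(1)\qquad(t\le t_0).\tag{12}$$

By (9), $s_t\le\bar s$ for all $t\ge t_0$, where $\bar s$ is a deterministic constant times $\rho^{-1/4}$. By Lemma 1(a), outside an event of probability $O(1/t_0)$,

$$\phi(x_t)\le A_t\le\phi(x_t)+2w_t\qquad(t\ge t_0).\tag{13}$$

*Step 2: the selected confidence bound stays high.* Put $\chi=(1-d/\nu)/13>0$. For every trajectory, Lemma 2 gives

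$$\sum_{t:\,s_t\le\bar s}s_t^3\le\sum_{j\ge0}(2^{-j}\bar s)^3N(2^{-j-1}\bar s)=O\big(\bar s^{\,1-d/\nu}\log(1/\bar s)\big)=O(\rho^{-3\chi}).\tag{14}$$

The martingale $M_t=\sum_{i\le t}\xi_i\mathbf 1\{s_i\le\bar s\}$ therefore has variance $O(\rho^{-3\chi})$, uniformly in $t$. By Doob's inequality, $\sup_t|M_t|\le\rho^{-\chi}$ outside an event of probability $O(\rho^{-\chi})$.

Let $\tau$ be the first $t\ge t_0$ with $s_t<\rho^{-2}$. For large $\rho$, Lemma 2 gives $\tau\le t_0+N(\rho^{-2})\le\rho^6$, so $\beta_\tau=O(\log\rho)$. Summing (11) and using (12)–(14), we obtain for $t_0\le t\le\tau$

$$A_t\ge A_{t_0}-2\rho^{-\chi}-O\big(\rho^{-3\chi}\sqrt{\log\rho}\big)\ge\phi(x_0)-o(1).$$

After time $\tau$, the position $z=x_\tau$ is known so accurately that returning to it is almost free. Indeed, $\tau-1$ is a stopping time and $z$ is $\mathcal F_{\tau-1}$-measurable. Given $\mathcal F_{\tau-1}$, the sequence $(\mu_t(z))_{t\ge\tau-1}$ is a martingale of variance at most $s_\tau^2<\rho^{-4}$. Outside an event of probability $\rho^{-2}$, it stays within $1/\rho$ of its initial value $A_\tau-w_\tau$.

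For $\tau\le t\le T_\rho$ we have $\sigma_{t-1}(z)\le\rho^{-2}$ and, for large $\rho$, $\beta_t\le\rho$. Thus

$$A_t\ge\alpha_t(x_t)\ge\alpha_t(z)\ge A_\tau-w_\tau-\rho^{-1}-2D^2\rho^{-1/2}.$$

Since $w_\tau=o(1)$, the two time ranges together give

$$A_t\ge\phi(x_0)-o(1)\qquad(t_0\le t\le T_\rho).\tag{15}$$

*Step 3: excursions with a large bonus are short.* Call $t\in[t_0,T_\rho]$ *quiet* if $w_t\le\Delta/8$. For large $\rho$, the time $t_0$ is quiet. By (13) and (15), every quiet time satisfies

$$\phi(x_t)\ge\phi(x_0)-\Delta/4-o(1).\tag{16}$$

With $c_0,C_0$ from Lemma 2, define

$$C_2=1+C_0\Big(1+\frac1{2v_-}\Big),\qquad K=\Big(\frac{C_0C_2}{c_0^2}\Big)^{\nu/(2\nu+2)},\qquad c=\frac1{64K^2},$$

and set

$$u=K\Big(\frac{\log^2\rho}\rho\Big)^{\nu/(2\nu+2)},\qquad h=c_0u^{1/\nu}.$$

Then $u\to0$ and $\rho u^2\to\infty$, so $\log(e/u)\le\log\rho$ for large $\rho$. For $t\le T_\rho$ we have $\beta_t\le\Delta^2/(64u^2)$. Hence $s_t>u$ at every non-quiet time.

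Consider a maximal block of consecutive non-quiet times in $[t_0,T_\rho]$, beginning at $i$. We claim that all its positions lie within $h$ of $x_i$. Otherwise, let $j$ be the first time in the block with $\|x_j-x_i\|>h$. Lemma 2, applied to $x_i,\dots,x_{j-1}$, gives

$$I\doteq\sum_{t=i}^{j-1}s_t^2\le C_0\log\rho,\qquad j-i\le I/u^2.$$

Sum (10) over $t=i,\dots,j-1$. Since $w_{t+1}>\Delta/8$ and $s_j/s_i\le1/u$, for large $\rho$ we get

$$\rho\sum_{t=i+1}^jm_t^2\le\frac{16L^2}{\Delta^2\rho u^2}\,I+\log\frac1u+\frac I{2v_-}\le C_2\log\rho.$$

Cauchy–Schwarz now yields the contradiction

$$h^2<\|x_j-x_i\|^2\le(j-i)\sum_{t=i+1}^jm_t^2\le\frac{C_0C_2\log^2\rho}{\rho u^2}=h^2.$$

The claim follows. By (8), every position in the block is then within $h+L/(\rho u)=o(1)$ of $x_{i-1}$, and $i-1$ is quiet. Combining this with (12) and (16), for large $\rho$,

$$\phi(x_t)\ge\phi(x_0)-\Delta/2\qquad(0\le t\le T_\rho).\tag{17}$$

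*Step 4: the UAV cannot jump over a valley.* Let $\eta=\Delta/(2L)$. Fix $g\in C_c^\infty(\mathbb R^d)$ with $g(0)=1$, supported in the ball of radius $\eta$ about the origin. Suppose that $x_t$ is farther than $\eta$ from all of $x_0,\dots,x_{t-1}$. Lemma 1(c), applied to $g(\cdot-x_t)$, gives $s_t\ge1/\|g\|_k$. Then (8) gives $\eta<m_t\le L\|g\|_k/\rho$, which is false for large $\rho$.

So each $x_t$ with $1\le t\le T_\rho$ is within $\eta$ of an earlier position. The segment joining them lies in $\Omega$. By (17) and the Lipschitz bound, $\phi\ge\phi(x_0)-\Delta$ along it. Induction on $t$ gives $x_t\in H_\Delta$. ∎

To convert confinement into regret, define

$$p_\Delta\doteq\Pr\Big\{\phi^*\ge\max_{H_\Delta}\phi+\Delta\Big\}.$$

This is a property of the prior, the region and the starting point, and does not depend on the strategy.

**Corollary 1.** *In the setting of Theorem 1, $p_\Delta>0$ and*

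$$\liminf_{\rho\to\infty}\Pr\{R_T\ge\Delta T\ \ \forall T\le T_\rho\}\ge p_\Delta.$$

*If $\delta<p_\Delta$, there is $c'>0$, independent of $\rho$, such that for all large $\rho$ any factor $F$ satisfying (5) obeys*

$$F\ge\exp\Big(c'\big(\rho/\log^2\rho\big)^{\nu/(\nu+1)}\Big).$$

*For the corridor $\Omega=[0,r]\times[0,1]^{d-1}$ with $x_0=0$, $p_\Delta\to1$ as $r\to\infty$. Every $\delta\in(0,1)$ is therefore covered by a sufficiently long corridor.*

*Proof.* Pick $y\in\Omega\setminus\{x_0\}$, and let $B$ be the ball of radius $\|y-x_0\|/2$ about $x_0$. Choose $g\in C_c^\infty(\mathbb R^d)$ with $g(x_0)=0$, $g\le0$ on $B$, $g=-2\Delta$ on $\partial B$, and $g(y)=2\Delta$. With positive probability, $\sup_\Omega|\phi-g|<\Delta/2$. On that event $H_\Delta\subset B$, the field is below $\Delta/2$ on $H_\Delta$, and $\phi(y)>3\Delta/2$. Hence $p_\Delta>0$.

The regret statement follows by intersecting the event defining $p_\Delta$ with that of Theorem 1. If $\delta<p_\Delta$ and $\rho$ is large, this intersection meets the event in (5). At $T=T_\rho$, therefore,

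$$\Delta T\le F\sqrt{C_1T\beta_T\gamma_T}+\pi^2/6.$$

Lemma 1(d) then gives $F\ge T_\rho^{1/(2d+7)}$ for large $\rho$.

For the corridor, realise one field on $\mathbb R^d$. Fix an integer $M$ and consider the events that $\phi<-M$ throughout $\{n\}\times[0,1]^{d-1}$, and that $\phi(n,0,\dots,0)>M$. Both have positive probability. By ergodicity, each occurs for infinitely many $n\in\mathbb N$ almost surely. As this holds for every $M$, the set $H_\Delta$ almost surely stays bounded as $r\to\infty$, while $\phi^*\to\infty$. ∎

Dilating $\Omega$ and $l$ by a factor $\ell$ is equivalent to multiplying $\rho$ by $\ell^2$. The regime of Theorem 1 is thus one in which the soft exploration radius $(2\rho)^{-1/2}$ of Miller et al. (2026) is small relative to the scale of the field.

## 6. A Sharp Threshold for General Kernels

The bound (5) was claimed for every admissible kernel and every $\rho$. This section determines how much of that generality can be recovered. Define

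$$\kappa\doteq\sqrt\lambda\,(1-2\rho D^2),\qquad e_\kappa\doteq\frac{\kappa^{-2}-1}{2d+2},$$

with $e_0=\infty$. At every $x\in\Omega$,

$$\alpha_t(x)\ge\mu_{t-1}(x)+\kappa\sqrt{\beta_t^\circ}\,\sigma_{t-1}(x).\tag{18}$$

For $\varepsilon\in(0,1)$, let the *settling time* $T_\varepsilon(\delta)$ be the least $T_0$ such that $\Pr\{R_T\le\varepsilon T\ \forall T\ge T_0\}\ge1-\delta$, when (4) is run with the same $\delta$. By Lemma 1(d), the claimed bound would make it polylogarithmic in $1/\delta$.

Part (i) below is the argument of Srinivas et al. (2012) applied to (18). The two-source example behind (ii) and (iii) adapts the constructions of Takeno et al. (2025) and Takeno and Iwazaki (2026).

**Theorem 2.** *Fix $\Omega$, $v$, $\rho>0$, $\lambda\ge1$ and $\varepsilon\in(0,1)$.*

*(i) If $\kappa\ge1$, then (5) holds with $F=1$ for every admissible kernel, every $x_0$ and every $\delta$.*

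*(ii) If $0<\kappa<1$, then every admissible kernel and every $x_0$ satisfy $T_\varepsilon(\delta)\le\delta^{-e_\kappa-o(1)}$ as $\delta\to0$. Conversely, if $0\le\kappa<1$ and $0<e'<e_\kappa$, then some admissible kernel and $x_0$ satisfy, for all small $\delta$,*

$$\Pr\{R_T\ge T\}>\delta\quad\text{at }T=\lceil\delta^{-e'}\rceil,$$

*and hence $T_\varepsilon(\delta)>\delta^{-e'}$.*

*(iii) If $\kappa<0$, there are an admissible kernel, a position $x_0$ and $p>0$ such that, for every $\delta\le p$, with probability at least $p$ the UAV never moves and $R_T\ge T$ for all $T$.*

*Proof. Upper bounds.* Put $L_\delta=b\sqrt{\log(4da/\delta)}$ and $n_t=dt^2rL_\delta\ge1$. Divide $[0,r]^d$ into $\lceil n_t/2\rceil^d\le n_t^d$ equal cubes, and let $\Omega_t$ consist of the projections of their centres onto $\Omega$. Every point of $\Omega$ is within $r\sqrt d/n_t$ of $\Omega_t$. By (1), outside an event of probability $\delta/4$, the field is $\sqrt dL_\delta$-Lipschitz, and so

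$$\max_{\Omega_t}\phi\ge\phi^*-t^{-2}\qquad(t\ge1).\tag{19}$$

By Lemma 1(a), outside a further event of probability $\delta/4$,

$$r_t=\phi^*-\alpha_t(x_t)+A_t-\phi(x_t)\le\phi^*-\alpha_t(x_t)+2w_t\qquad(t\ge1).\tag{20}$$

For (i), note that $n_t^de^{-\beta_t^\circ/2}=3\delta/(2\pi^2t^2)$. Outside a third event of probability $\delta/4$, Lemma 1(a) and (18) give $\alpha_t\ge\phi$ on $\Omega_t$ for all $t$. Hence $r_t\le2w_t+t^{-2}$. Summation, Cauchy–Schwarz and (3) prove (i).

For (ii), a union bound over time would lose the exponent, so we take one over field values. Let $\ell=\log(1/\delta)$ and $Z=(2\ell+(d+2)\log\ell)^{1/2}$. Fix $n$ with $n^{-2}\le\varepsilon/8$.

For $y\in\Omega_n$ and a level $j\in(\varepsilon/8)\mathbb Z$ with $|j|\le Z+1$, stop at the first $t\ge0$ for which $\mu_t(y)+Z\sigma_t(y)<j$. Conditioning at that time shows that

$$\Pr\{\text{stopping occurs and }\phi(y)\ge j\}\le e^{-Z^2/2}.$$

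Also $\Pr\{|\phi(y)|>Z\}\le e^{-Z^2/2}$. There are $O(\ell^{(d+1)/2})$ such events, so their total probability is $O(\delta\ell^{-1/2})$, which is at most $\delta/4$ for small $\delta$. Outside them, taking the largest level $j\le\phi(y)$ gives

$$\mu_t(y)+Z\sigma_t(y)\ge\phi(y)-\varepsilon/8\qquad(y\in\Omega_n,\ t\ge0).$$

Let $T_1$ be the first $t$ with $\kappa^2\beta_t^\circ\ge Z^2$. Since $\beta_1^\circ\sim2\ell$, we have $T_1=\delta^{-e_\kappa+o(1)}$. For $t\ge T_1$, the last display and (18)–(20) give $r_t\le\varepsilon/4+2w_t$. For $t<T_1$, the Lipschitz bound and $2\rho D^2<1$ give $r_t\le O(\sqrt\ell)+w_t$. By Lemma 1(d), with probability at least $1-\delta$, for all $T$,

$$R_T\le O(T_1\sqrt\ell)+\frac{\varepsilon T}4+O\big(\sqrt{\ell+\log T}\;T^{1-1/(d+3)}\big).$$

For small $\delta$, this is at most $\varepsilon T$ whenever $T\ge T_1\ell^{d+3}$. This proves the upper bound in (ii).

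*Lower bounds.* Choose $x_0,x'\in\Omega$ at distance $D$, and let $\eta\in(0,1/4)$. Take smooth functions $\psi_1,\psi_2:\mathbb R^d\to[0,1]$, supported in the balls of radius $\eta D$ about $x_0$ and $x'$ respectively, with $\psi_1(x_0)=\psi_2(x')=1$. For independent standard normal $\zeta_1,\zeta_2$, set

$$\phi=\zeta_1\psi_1+\eta\zeta_2\psi_2.$$

Its kernel $k(x,y)=\psi_1(x)\psi_1(y)+\eta^2\psi_2(x)\psi_2(y)$ is admissible. Put

$$\kappa_\eta=\sqrt\lambda\,\max\{0,\,1-2\rho D^2(1-\eta)^2\}.$$

Suppose that the UAV has not moved before time $t$. Nothing has then been learnt about $\zeta_2$, so $\alpha_t\le\eta\kappa_\eta\sqrt{\beta_t^\circ}$ outside the support of $\psi_1$. On that support,

$$\alpha_t(x)=\psi_1(x)\Big(U_t(x_0)-2\rho\beta_t^{1/2}\sigma_{t-1}(x_0)\|x-x_0\|^2\Big),$$

with $\sigma_{t-1}(x_0)>0$. Therefore $x_0$ is the unique maximiser whenever $U_t(x_0)>\eta\kappa_\eta\sqrt{\beta_t^\circ}$.

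By Lemma 1(a), $U_t(x_0)\ge\zeta_1$ for all $t$ outside an event of probability $\delta/4$. For a horizon $T$, put $W=\eta\kappa_\eta\sqrt{\beta_T^\circ}$ and

$$E=\{W<\zeta_1\le W+1,\ \ \eta\zeta_2\ge W+2\}.$$

On $E$ we have $\phi^*-\phi(x_0)\ge1$. Induction on $t$ gives

$$\Pr\{x_1=\dots=x_T=x_0\text{ and }R_T\ge T\}\ge\Pr(E)-\delta/4.\tag{21}$$

For (ii), take $T=\lceil\delta^{-e'}\rceil$. Here $\kappa_\eta>0$, so $W\to\infty$ as $\delta\to0$. Gaussian tail asymptotics give

$$-\log\Pr(E)\sim\frac{W^2}2\big(1+\eta^{-2}\big)\sim(1+\eta^2)\kappa_\eta^2\big(1+(2d+2)e'\big)\log(1/\delta).$$

As $\eta\to0$, the coefficient of $\log(1/\delta)$ tends to $\kappa^2(1+(2d+2)e')<1$. Fix $\eta$ for which it is below one. Then $\Pr(E)\ge2\delta$ for all small $\delta$, and (21) proves the claim.

For (iii), choose $\eta$ with $\kappa_\eta=0$. Then $W=0$, the event $E$ does not depend on $T$ or $\delta$, and the induction continues for all time. Take $p=\Pr(E)/2$. ∎

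**Corollary 2.** *Fix $\Omega$, $v$, $\rho>0$ and $\lambda\ge1$. Every admissible kernel and starting position admit a factor $F$, independent of $\delta$, for which (5) holds for all $\delta$, if and only if $\sqrt\lambda(1-2\rho D^2)\ge1$. In particular, for $\lambda=1$ this fails for every $\rho>0$.*

*Proof.* Sufficiency is Theorem 2(i). If $0\le\kappa<1$, take the example and horizon of Theorem 2(ii). There $\beta_T=O(\log T)$, so Lemma 1(d) makes the bound in (5) $o(T)$ as $\delta\to0$. This contradicts $\Pr\{R_T\ge T\}>\delta$. If $\kappa<0$, fix $\delta<p$ in Theorem 2(iii) and let $T\to\infty$. ∎

A guarantee for all admissible kernels therefore requires the soft exploration radius to exceed the diameter of the region. When it does, the least sufficient inflation is exactly $\lambda=(1-2\rho D^2)^{-2}$. The non-zero constant weights simulated by Miller et al. (2026) have $8\le2\rho D^2\le200$, well outside this range. The asymptotic results here make no prediction about those particular short flights.

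The obstruction lies in the selection rule and not in the switching cost. For unpenalised GP-UCB, the proof of Theorem 2(i) gives $\phi^*-\phi(x_t)\le2w_t+t^{-2}$, and the switching cost is at most $2\rho r^2d\,w_t$. Unpenalised GP-UCB thus satisfies (5) with the claimed factor $F=1+\rho r^2d$, even when charged for its movement.

## 7. Conclusions

This work shows that weighting a movement penalty by the posterior uncertainty does not preserve the GP-UCB guarantee. Under a Matérn prior with $\nu>\max\{d,2\}$ and a large constant penalty, GP-DUCB stays on its initial hill, with high probability, for a number of measurements that is at least stretched-exponential in the penalty weight. Over all admissible kernels, a constant inflation of the exploration weight recovers the guarantee exactly when $\sqrt\lambda(1-2\rho D^2)\ge1$, and the worst-case settling exponent below this threshold was determined.

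No matching upper bound is proved for Matérn priors, and Theorem 1 does not exclude eventual convergence for them. The examples of Theorem 2, including the permanent trap, use non-stationary kernels of rank two. Future work could determine whether the exponent $\nu/(\nu+1)$ is optimal and whether the condition $\nu>d$ can be removed.

## References

Cai, X., Gomes, S., and Scarlett, J. (2021). Lenient regret and good-action identification in Gaussian process bandits. *ICML*.

Chen, Q. and Al Kontar, R. (2024). The traveling bandit: A framework for Bayesian optimization with movement costs. arXiv:2410.14533.

Choi, W., Tae, Y., Lee, J., and Hong, S. (2026). Positioning a movable antenna without CSI: A kernelized bandit under costly movement. arXiv:2609.27226.

Dorn, Y., Chen, C., and Xie, N. (2026). Manifold-aware information gain and lower bounds for Gaussian-process bandits on Riemannian quotient spaces. arXiv:2605.13524.

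Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.

Janz, D., Burt, D., and González, J. (2020). Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*.

Marchant, R. and Ramos, F. (2012). Bayesian optimisation for intelligent environmental monitoring. *IROS*.

Miller, L., Keene, J., Brown, J.M.C., and Chapman, A. (2026). Radioactive source seeking using Bayesian optimisation with movement penalty. arXiv:2605.14942.

Ramesh, S.S., Sessa, P.G., Krause, A., and Bogunovic, I. (2022). Movement penalized Bayesian optimization with application to wind energy systems. arXiv:2210.08087.

Rasmussen, C.E. and Williams, C.K.I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Rockafellar, R.T. (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5), 877–898.

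Srinivas, N., Krause, A., Kakade, S.M., and Seeger, M.W. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58(5), 3250–3265.

Takeno, S., Inatsu, Y., and Karasuyama, M. (2025). Regret analysis for randomized Gaussian process upper confidence bound. *Journal of Artificial Intelligence Research*.

Takeno, S. and Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

Vakili, S., Khezeli, K., and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.

van der Vaart, A.W. and van Zanten, J.H. (2008). Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections*, 3, 200–222.

Vazquez, E. and Bect, J. (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference*, 140(11), 3088–3095.
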